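\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Nested forward improvement iteration: output-sensitive optimal stopping without reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We equip forward improvement iteration with a new look-ahead step, which runs the algorithm itself in a smaller window and charges a fee for revisiting known states. We treat arbitrary Markov chains on countable state spaces, with state-dependent discounting, bounded pay-off and a finite continuation region. Let $N$ count the states of this region and the transitions into them. We assume that the chain can be explored backwards from the states where the myopic rule continues, and that a bound $H$ on the expected discounted duration of the optimal rule is known. If $\log H=N^{o(1)}$, the algorithm reaches accuracy $\eps$ for all initial states by solving linear systems of total size $N^{1+o(1)}\log(2/\eps)$. A randomized implementation needs $N^{1+o(1)}\log^{O(1)}(2/\eps)$ arithmetic operations in expectation. In contrast, looking ahead a prescribed number of time steps can require total size of order $N^2$, however these numbers are chosen. Under corresponding assumptions we obtain almost linear local algorithms for discounted zero-sum stopping games and for personalized PageRank on directed graphs.
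\end{abstract}

\section{Introduction}
Let $Z$ be a Markov chain on a countable set $S$, with a bounded pay-off $g$ and discount factors $\alpha(z)\in[0,1]$. Our subject is the computation of
\[
v(z)=\sup_\tau E_z\Big[\Big(\prod_{i=0}^{\tau-1}\alpha(Z_i)\Big)g(Z_\tau)\Big]
\]
and of a rule that nearly attains it. The forward improvement iteration of \cite{Irl06} begins with the rule that stops everywhere. It evaluates the current rule, deletes from the stopping set the states at which one more step is profitable, and repeats. An evaluation is a linear system whose unknowns are the states deleted so far. The method therefore touches only the continuation region $C=\{v>g\}$ and its neighbours, and it applies even if $S$ is infinite.

An iteration may, however, delete just one state, and then the total size of the linear systems is quadratic in the size of $C$. To reduce this cost, \cite{CIL21} let the improvement step look $\kappa$ periods ahead, with a window $\kappa$ that may change during the run. They prove convergence and observe a clear saving in an experiment. This raises the question of how much a look-ahead can be guaranteed to save.

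We show that windows of this kind guarantee no saving, and that a different look-ahead removes almost all of the quadratic overhead. Suppose that $C$ is finite, and let $N$ be the number of its states plus the number of transitions into them. Suppose also that we can explore the chain backwards from the states where the myopic rule continues, and that the expected discounted duration of the optimal rule has a known bound $H$ with $\log H=N^{o(1)}$. Then each iteration of our algorithm halves an upper bound on the error, using linear systems of total size $N^{1+o(1)}$. The size of $S$ does not enter, and the chain need not be reversible.

Our window is measured in space instead of time. The look-ahead is a forward improvement iteration that is interrupted once it has deleted enough states, and its own look-ahead is of the same kind. The difficulty is that an inner run may use up its window on states that the outer run has already deleted. We therefore charge a fee for visiting these states. The fee has to be small, so that it hides little of the possible gain. It also has to be large enough that an inner run which pays it yields definite progress in the outer run. Proposition~\ref{prop:fee} provides a fee with both properties for every chain.

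\subsection{Some related literature}
Forward improvement iteration is an instance of the policy iteration of \cite{How60}. In algebraic terms it is the method of \cite{Cha70} for linear complementarity problems. It has been carried over to continuous time by \cite{MV21} and to zero-sum games by \cite{Le26}. Windows in time appear for finite horizon problems in \cite{KS06}, and the state elimination of \cite{Son99} is a related finite method. That the free boundary may advance by only one layer per iteration is shown by \cite{RW12} for American options and by \cite{PH26} for obstacle problems.

Fast algorithms are known for symmetric problems, which correspond to reversible chains. \cite{CPW21} solve the obstacle problem on an undirected graph in time nearly linear in the size of the whole graph, and they ask for an algorithm that is nearly linear in the size of the output. \cite{Vla25} studies interior point methods for symmetric M-matrices.

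Local algorithms have been developed above all for personalized PageRank. With teleportation probability $\beta$ and threshold $\eps$, the push method of \cite{ACL06} takes time $O(1/(\beta\eps))$. For undirected graphs, \cite{CWY26} and \cite{Zho26} replace $1/\beta$ by $1/\sqrt\beta$, up to logarithms. The first of these papers solves linear systems on a growing active set, as forward improvement iteration does. Building on it, \cite{LXYZ26} reach time $\eps^{-1-o(1)}$ on undirected unweighted graphs, independently of $\beta$, with idealized solvers for symmetric diagonally dominant systems. This is the earlier result closest to ours. Our theorem dispenses with symmetry, allows general pay-offs, and measures the cost by the actual size of the solution. It retains a weak dependence on the horizon.

We use two familiar ideas. The Bellman defect is treated as a mass that evaluation moves around but does not increase, as in the push method and in the divisible sandpile; see \cite{BPS26} for the connection between sandpiles and stopping. Also, our fee resembles the residue that \cite{CWY26} leave on active vertices, although here it has to be computed from the chain. To pass from the size of linear systems to running time we use the solvers of \cite{AJSS19} and \cite{CKK18}.

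\subsection{Structure of the paper}
Section~\ref{sec:main} describes the algorithm and states Theorem~\ref{thm:main}. Section~\ref{sec:step} studies the fee and a single improvement step, using two elementary lemmata from the appendix. Convergence and the bound on the linear systems are proved in Section~\ref{sec:proof}, and the running time in Section~\ref{sec:linear}. Section~\ref{sec:examples} contains a lower bound for windows in time and the applications to games and to directed graphs.

\section{Setting and main result}\label{sec:main}
Let $\Pi$ be the transition matrix of $Z$, let $g:S\to\R$ be bounded and $\alpha:S\to[0,1]$. Put
\[
\Psi_{z,y}=\alpha(z)\Pi_{z,y},\qquad r=\Psi g-g,\qquad
X_t=\Big(\prod_{i=0}^{t-1}\alpha(Z_i)\Big)g(Z_t),\qquad X_\infty=\limsup_t X_t .
\]
We define $v(z)$ as the supremum of $E_zX_\tau$ over bounded stopping rules. Under the integrability assumptions of \cite{CIL21} this is also the supremum over all rules. It satisfies $v=\max\{g,\Psi v\}$. Let $C=\{v>g\}$ and $F=S\setminus C$. For $B\subseteq S$ write
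\[
\tau(B)=\inf\{t\ge0:Z_t\in B\},\qquad h_B(z)=E_zX_{\tau(B)} .
\]
A state $y$ with $\Psi_{y,z}>0$ is a \emph{predecessor} of $z$. Let $d(z)$ be one plus the number of predecessors of $z$, and let $\vol(V)=\sum_{z\in V}d(z)$. The symbol $\|\cdot\|$ denotes the supremum norm. We make three assumptions.
\begin{enumerate}[({A}1)]
\item $C$ is non-empty and $N:=\vol(C)$ is finite. Neither $C$ nor $N$ is known.
\item We know a number $H\ge1$ with
$E_z\sum_{t<\tau(F)}\prod_{i<t}\alpha(Z_i)\le H$ for all $z$.
\item We are given the list of states with $r(z)>0$. For a given state $z$ we can obtain $r(z)$ and $d(z)$ at unit cost, and all predecessors $y$, together with the numbers $\Psi_{y,z}$, at cost $d(z)$.
\end{enumerate}
If $\sup\alpha<1$, then $H=1/(1-\sup\alpha)$ is a valid choice. The list in (A3) consists of the states where the myopic rule continues. Some such information is needed, since a remote reward could not be found otherwise. Arithmetic operations and comparisons, of real numbers or of state labels, have unit cost.

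The gain $u^*=v-g$ is a fixed point of $w\mapsto(r+\Psi w)^+$, and we describe the algorithm in terms of such maps. Let $\W$ be the set of non-negative functions that vanish outside $C$. A \emph{problem} is a map $T$ on $\W$ of the form
\[
Tw=\min\{a,(b+\Psi w)^+\},\qquad a:S\to[0,\infty],\quad b:S\to\R .
\]
Our initial problem has $a\equiv\infty$ and $b=r$. Finite values of $a$ are needed only for games. We write $T0$ for the image of the zero function.

For $V\subseteq C$ let $\Psi_V$ be the restriction of $\Psi$ to $V\times V$ and put
\[
G_V=\sum_{t\ge0}\Psi_V^t=(I-\Psi_V)^{-1},\qquad G=G_C .
\]
Assumption (A2) says that $G1\le H$. The function $G_Vf$ depends only on the values of $f$ on $V$, and we extend it by zero. Let $u_V\in\W$ be the solution of
\[
u=Tu\ \text{ on }V,\qquad u=0\ \text{ outside }V,
\]
which exists and is unique by Lemma~\ref{lem:comparison}. Call $V$ \emph{admissible} for $T$ if $V\subseteq C$ and $u_V>0$ on $V$. We shall see that the algorithm produces only admissible sets. If $V$ is admissible and $a\equiv\infty$, then $u_V=G_Vb$ is the solution of a linear system. For the initial problem, $h_{S\setminus V}-g$ solves the same system, so that
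\begin{equation}\label{eq:hB}
h_{S\setminus V}=g+u_V .
\end{equation}
In particular, taking $V=C$ gives $h_F=v$.

\paragraph{Residual problems and the fee.}
Given $T$, $V$ and a function $f\ge0$, the \emph{residual problem with fee $f$} is
\begin{equation}\label{eq:residual}
T'w=\big(T(u_V+w)-u_V-f\big)^+ .
\end{equation}
This is again a problem, with coefficients $a'=(a-u_V-f)^+$ and $b'=b+\Psi u_V-u_V-f$. If $T$ is the initial problem, then $T'$ describes optimal stopping with pay-off $h_{S\setminus V}$ when each step taken from $z$ costs $f(z)$.

For $\emptyset\ne V\subseteq C$ and a function $s>0$ we define, on $V$,
\begin{equation}\label{eq:fee}
\varphi=G_Vs,\qquad \pi=G_V^{\top}(d/\varphi),\qquad c=d/\pi ,
\end{equation}
and we put $c=0$ outside $V$. Thus $c$ is obtained from two linear systems on $V$.

\paragraph{The look-ahead.}
It depends on a window $n\ge2$ and a number $\delta>0$. Put
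\[
J=\Big\lceil\sqrt{\ln n/\ln\ln(16nH)}\,\Big\rceil,\qquad L=1+\ln n,\qquad
\theta=\frac1{16JL},\qquad n_j=n^{j/J}.
\]
For $0\le j\le J$ the procedure $\LA_j(T)$ returns a set of states as follows.
\begin{enumerate}
\item Starting from $V=\emptyset$, add states with $T0>0$ to $V$ until $\vol(V)\ge n_j$ or none is left. If $V=\emptyset$ or $\vol(V)\ge n_j$, return $V$.
\item Compute $u_V$, and compute $c$ from \eqref{eq:fee} with $s=T0+\delta$. Let $T'$ be the residual problem with fee $\theta c$.
\item Let $V'=\LA_{j-1}(T')$ and replace $V$ by $V\cup V'$.
\item If $\vol(V')<n_{j-1}$ or $\vol(V)\ge n_j$, return $V$. Otherwise go to Step~2.
\end{enumerate}
Since $n_0=1$, the procedure $\LA_0$ always returns in Step~1.

\paragraph{The iteration.}
Let $T$ be the initial problem and $V^0=\emptyset$. Given $V^k$, let $T'$ be the residual problem of $T$ and $V^k$ with fee $0$. If $T'0=0$, put $V'=\emptyset$. Otherwise put $\delta=\|T'0\|/H$ and compute $V'=\LA_J(T')$ for $n=2,4,8,\dots$ until $\vol(V')<n$. Then set
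\[
V^{k+1}=V^k\cup V',\qquad B^{k+1}=S\setminus V^{k+1},
\]
with $B^0=S$. We call this \emph{nested forward improvement iteration}.

The \emph{size} of a linear system with matrix $I-\Psi_V$, or its transpose, is $\vol(V)$. Let
\[
\lambda=\ln\ln(16NH),\qquad \Gamma=\exp\big(\sqrt{\lambda\ln N}+\lambda\big).
\]
Note that $\Gamma=N^{o(1)}$ whenever $\log H=N^{o(1)}$. All constants implied by $O(\cdot)$ are absolute.

\begin{thm}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item We have $B^0\supseteq B^1\supseteq\dots\supseteq F$ and, for all $k\ge0$,
\[
h_{B^k}\le h_{B^{k+1}}\le v,\qquad \|v-h_{B^k}\|\le 2^{-k}H\,\|v-g\| .
\]
\item Each iteration solves linear systems of total size at most $N\Gamma^{O(1)}$ and performs at most $N\Gamma^{O(1)}$ further operations.
\item For every $\eps\in(0,1)$, a randomized implementation finds the complement of a set $B\supseteq F$ with $\|v-h_B\|\le\eps\|v-g\|$, and an approximation of $v-g$ of the same accuracy. Its output is always correct, and the expected number of operations, including those for the linear systems, is at most
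\[
N\,\Gamma^{O(1)}\log^{O(1)}(2/\eps).
\]
\end{enumerate}
\end{thm}

\begin{remark}
By (i), $B^k=F$ as soon as $2^{-k}H\|v-g\|<\min_C(v-g)$. Example~\ref{ex:window} shows that order $N$ operations are necessary in (iii). We do not know whether $\Gamma^{O(1)}$ can be replaced by a power of $\log(NH)$. The bounds are asymptotic, and we make no claim about performance on problems of moderate size.
\end{remark}

\section{One-step improvement}\label{sec:step}
Apart from the interpretation \eqref{eq:hB}, Sections~\ref{sec:step}--\ref{sec:linear} use only the following algebraic setting.
\begin{enumerate}[(S)]
\item $\Psi$ is a non-negative matrix. The initial problem has a fixed point $u^*\ge0$ whose support $C$ has finite volume $N\ge1$, and $G1\le H$. We have access to $\Psi$, $d$, $a$, $b$ and the list $\{T0>0\}$ as in (A3).
\end{enumerate}
In particular, the row sums of $\Psi$ may exceed one. Every problem satisfies
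\begin{equation}\label{eq:lip}
0\le Tw'-Tw\le\Psi(w'-w)\qquad\text{for }w\le w'\text{ in }\W .
\end{equation}
Put $A=I-\Psi$. If $\psi$ vanishes outside $V\subseteq C$, then $G_VA\psi=\psi$. As $G_V$ is a non-negative matrix, for such $\psi$
\begin{equation}\label{eq:max}
A\psi\le f\ \text{ on }V\quad\Longrightarrow\quad\psi\le G_Vf ,
\end{equation}
and likewise with both inequalities reversed. Moreover, $G_Vf$ increases with $V$ if $f\ge0$, and a function $\psi\ge0$ satisfies $A\psi\le0$ at its zeros.

We begin with the fee. Part (a) below will turn paid fees into progress. Part (c) says that the fee stays small even if the chain continues on the whole of the unknown set $C$.

\begin{proposition}\label{prop:fee}
Let $\varphi$ and $c$ be given by \eqref{eq:fee} and put $L_V=1+\ln\vol(V)$. Then
\begin{enumerate}[(a)]
\item $\displaystyle\sum_{z\in V}d(z)\,\frac{G_V(c\id_U)(z)}{\varphi(z)}=\vol(U\cap V)$ for every $U\subseteq S$,
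\item $G_Vc\le L_V\,\varphi$,
\item $Gc\le L_V\,Gs$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By the definition of $\pi$, the left-hand side equals $\sum_{y\in U\cap V}\pi(y)c(y)$, and $\pi c=d$.

(b) Let $q=G_Vc/\varphi$ on $V$. For $t\ge0$ put
\[
U_t=\{z\in V:q(z)>t\},\qquad \psi_t=(G_Vc-t\varphi)^+,\qquad
Q(t)=\sum_{z\in V}d(z)(q(z)-t)^+ .
\]
The function $\psi_t$ dominates $G_Vc-t\varphi$ and agrees with it on $U_t$. Hence
\[
A\psi_t\le A(G_Vc-t\varphi)=c-ts\le c\qquad\text{on }U_t .
\]
On $V\setminus U_t$ we have $\psi_t=0$ and so $A\psi_t\le0$. By \eqref{eq:max}, $\psi_t\le G_V(c\id_{U_t})$. Multiplying by $d/\varphi$, summing over $V$ and using (a), we obtain
\[
Q(t)\le\vol(U_t).
\]
The function $Q$ is continuous and piecewise linear, with $Q'(t)=-\vol(U_t)$ except at finitely many points. Also $Q(0)=\vol(V)$ by (a). Therefore $Q(t)\le e^{-t}\vol(V)$. For $t=\ln\vol(V)$ and $z\in V$ this gives $q(z)-t\le Q(t)\le1$, which is (b).

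(c) The function $\psi=L_V\varphi-G_Vc$ is non-negative by (b) and vanishes outside $V$. We have $A\psi=L_Vs-c$ on $V$, and $A\psi\le0\le L_Vs-c$ outside $V$. Now \eqref{eq:max}, applied on $C$, gives $0\le\psi\le L_VGs-Gc$.
\end{proof}

For a chain that runs deterministically along a path, with $d$ constant and $s$ concentrated near the last state, the fee at the $i$-th state is roughly proportional to $1/i$. In that case (b) is the usual bound on the harmonic sum.

We next study the step from $V$ to $V\cup V'$. Call a problem $T$ \emph{confined} if $T\bar w\le\bar w$ on $S$ for some $\bar w\in\W$. The initial problem is confined, with $\bar w=u^*$. A confined problem has $T0\le\bar w$ and hence $\{T0>0\}\subseteq C$. The \emph{defect} of $V\subseteq C$ is
\[
e_V=Tu_V-u_V .
\]
It is non-negative and vanishes on $V$. For a second problem $T'$ we use the notation $u'_V$ and $e'_V$.

To allow for inexact computation later, we relax \eqref{eq:residual}. Let $f,\bar f\ge0$. A problem $T'$ is a \emph{residual problem of $(T,V)$ with fees $(f,\bar f)$} if
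\begin{equation}\label{eq:sandwich}
T(u_V+w)-u_V-\bar f\ \le\ T'w\ \le\ \big(T(u_V+w)-u_V-f\big)^+\qquad\text{for all }w\in\W .
\end{equation}
The problem \eqref{eq:residual} has fees $(f,f)$.

\begin{proposition}\label{prop:step}
Let $T$ be confined, let $V$ be admissible for $T$, and let $T'$ be a residual problem of $(T,V)$ with fees $(f,\bar f)$.
\begin{enumerate}[(a)]
\item $T'$ is confined and $G(T'0)\le Ge_V\le G(T0)$.
\end{enumerate}
Let moreover $V'$ be admissible for $T'$ and put $V''=V\cup V'$. Then
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item $V''$ is admissible for $T$ and $u_{V''}\ge u_V+u'_{V'}$,
\item $Ge_{V''}\le Ge'_{V'}+G\bar f$,
\item $G_{V''}s-G_Vs\ge G_V(f\id_{V'})$ for every function $s\ge T0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $u=u_V$.

(a) Let $T\bar w\le\bar w$. By Lemma~\ref{lem:comparison}, $u\le\bar w$, and \eqref{eq:sandwich} gives
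\[
T'(\bar w-u)\le(T\bar w-u)^+\le\bar w-u .
\]
So $T'$ is confined. Further, $T'0\le e_V$ by \eqref{eq:sandwich}, and $Ge_V\le G(T0)$ by Lemma~\ref{lem:defect} applied to $0\le u$.

(b) Write $w=u'_{V'}$. On $V'$ we have $T'w=w>0$, so \eqref{eq:sandwich} yields
\begin{equation}\label{eq:paid}
u+w\le T(u+w)-f\qquad\text{on }V' .
\end{equation}
Outside $V'$ we have $u+w=u\le Tu\le T(u+w)$. Thus $u+w\le T(u+w)$ everywhere, and Lemma~\ref{lem:comparison} gives $u+w\le u_{V''}$. Since $u+w>0$ on $V''$, the set $V''$ is admissible.

(c) By Lemma~\ref{lem:defect} applied to $u+w\le u_{V''}$, and by the first inequality in \eqref{eq:sandwich},
\[
Ge_{V''}\le G\big(T(u+w)-u-w\big)\le G\big(T'w-w+\bar f\big)=Ge'_{V'}+G\bar f .
\]

(d) By \eqref{eq:paid} and \eqref{eq:lip}, $w\le e_V+\Psi w-f$ on $V'$. On $V\setminus V'$ we have $Aw\le0=e_V$. Hence
\begin{equation}\label{eq:d1}
Aw\le e_V-f\id_{V'}\qquad\text{on }V'' .
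\end{equation}
Put $\varphi=G_Vs$ and $\varphi''=G_{V''}s$. On $V$ we have $A(\varphi''-\varphi)=0=e_V$. By Lemma~\ref{lem:comparison}, $u\le G_V(T0)\le\varphi$. On $V''\setminus V$ we therefore get
\[
A(\varphi''-\varphi)=s+\Psi\varphi\ge T0+\Psi u\ge Tu=e_V .
\]
Together with \eqref{eq:d1} this shows $A(\varphi''-\varphi-w)\ge f\id_{V'}$ on $V''$. By \eqref{eq:max},
\[
\varphi''-\varphi\ge w+G_{V''}(f\id_{V'})\ge G_V(f\id_{V'}).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main} (i) and (ii)}\label{sec:proof}
We analyse a slightly more general look-ahead. In Step~2 it may use any residual problem of $(T,V)$ with fees $(\theta c,\bar f)$ such that
\begin{equation}\label{eq:cheap}
G\bar f\le\frac1{4J}\,G(T0+\delta).
\end{equation}
In Step~2 we have $\vol(V)<n$ and hence $L_V\le L$. So the exact choice $\bar f=\theta c$ satisfies \eqref{eq:cheap} by Proposition~\ref{prop:fee}(c). One execution of Steps 2--4 is called a \emph{pass}. Put
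\[
M=2+2\theta^{-1}\ln(2H^2).
\]

\begin{lemma}\label{lem:LA}
Let $0\le j\le J$ and let $T$ be confined with $G(T0)\le H^2\delta$. Then $\LA_j(T)$ makes at most $Mn^{1/J}$ passes, not counting those of its inner calls, and returns a set $V$ that is admissible for $T$. If $\vol(V)<n_j$, then
\begin{equation}\label{eq:accuracy}
Ge_V\le\frac{j}{4J}\,G(T0+\delta).
\end{equation}
\end{lemma}

\begin{proof}
The set $V$ formed in Step~1 lies in $\{T0>0\}\subseteq C$, and $u_V\ge T0>0$ on $V$. So it is admissible. If it is returned in Step~1 and $\vol(V)<n_j$, then $V=\emptyset$ and $e_V=T0=0$. This settles all calls that return in Step~1, and in particular the case $j=0$.

We proceed by induction on $j$. Suppose that $V$ is admissible at the start of a pass. By Proposition~\ref{prop:step}(a), $T'$ satisfies the hypotheses of the lemma. Hence the inner call terminates and returns a set admissible for $T'$. By Proposition~\ref{prop:step}(b), $V$ is still admissible at the end of the pass.

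(1) \emph{The number of passes.} Consider the first $p$ passes. Let $V_i$ be the set at the start of pass $i$, let $V_i'$ be the result of its inner call, and let $\varphi_i,c_i$ be given by \eqref{eq:fee} for $V_i$ and $s=T0+\delta$. Then $\vol(V_p)<n_j$, and for $i<p$ we have $V_{i+1}=V_i\cup V_i'$ and $\vol(V_i')\ge n_{j-1}$. The sets $V_i'\setminus V_i$ are disjoint, so
\begin{equation}\label{eq:new}
\sum_{i<p}\vol(V_i'\setminus V_i)\le n_j .
\end{equation}
To bound the volume of the revisited states, put
\[
x_i=\theta\,G_{V_i}(c_i\id_{V_i'})/\varphi_i\qquad\text{on }V_i .
\]
Proposition~\ref{prop:fee}(b) gives $0\le x_i\le\theta L\le1$, and Proposition~\ref{prop:step}(d) gives $\varphi_{i+1}\ge(1+x_i)\varphi_i$ on $V_i$. Using Proposition~\ref{prop:fee}(a) and $x\le2\ln(1+x)$ on $[0,1]$, we find
\[
\theta\vol(V_i'\cap V_i)=\sum_{z\in V_i}d(z)x_i(z)\le2\sum_{z\in V_i}d(z)\ln\frac{\varphi_{i+1}(z)}{\varphi_i(z)} .
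\]
On $V_i$ we have $\delta\le\varphi_i\le G(T0+\delta)\le2H^2\delta$. When we sum over $i$, the logarithms telescope for each $z$. Therefore
\begin{equation}\label{eq:old}
\sum_{i<p}\vol(V_i'\cap V_i)\le2\theta^{-1}n_j\ln(2H^2).
\end{equation}
Adding \eqref{eq:new} and \eqref{eq:old} gives $(p-1)n_{j-1}\le(M-1)n_j$, and so $p\le Mn^{1/J}$.

(2) \emph{Accuracy.} Suppose that $V$ is returned in Step~4 with $\vol(V)<n_j$. Then the last inner call returned a set $V'$ with $\vol(V')<n_{j-1}$. By Proposition~\ref{prop:step}(c), the induction hypothesis and \eqref{eq:cheap},
\[
Ge_V\le\frac{j-1}{4J}\,G(T'0+\delta)+\frac1{4J}\,G(T0+\delta).
\]
Since $G(T'0)\le G(T0)$ by Proposition~\ref{prop:step}(a), we obtain \eqref{eq:accuracy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $T$ be the initial problem and put $D_k=\|Ge_{V^k}\|$, so that $D_0\le H\|T0\|$. Suppose that $V^k$ is admissible, as $V^0$ is. For later use, let $T'$ be any residual problem of $(T,V^k)$ with fees $(0,\bar f)$.

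Assume first that $T'0\ne0$. The problem $T'$ is confined, and $G(T'0)\le H\|T'0\|=H^2\delta$. So Lemma~\ref{lem:LA} applies. The returned sets lie in $C$, and hence the doubling of the window ends with some $n\le2N$. As $T'0$ is supported in $C$,
\[
\|G\delta\|\le H\delta=\|T'0\|\le\|G(T'0)\|\le D_k .
\]
Thus \eqref{eq:accuracy} with $j=J$ gives $\|Ge'_{V'}\|\le D_k/2$. This also holds if $T'0=0$ and $V'=\emptyset$. By Proposition~\ref{prop:step}, $V^{k+1}$ is admissible, $u_{V^{k+1}}\ge u_{V^k}$, and
\begin{equation}\label{eq:halve}
D_{k+1}\le\tfrac12D_k+\|G\bar f\| .
\end{equation}
Lemma~\ref{lem:comparison} gives $u_V\le u^*$ for every $V\subseteq C$. Applying Lemma~\ref{lem:defect} to this pair, we get
\begin{equation}\label{eq:error}
0\le u^*-u_V\le Ge_V .
\end{equation}
In the exact iteration $\bar f=0$, so $\|u^*-u_{V^k}\|\le2^{-k}H\|T0\|$. Finally $T0\le Tu^*=v-g$, and (i) follows from \eqref{eq:hB}.
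\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:LA}, one call of $\LA_J$ leads to at most $(Mn^{1/J})^{J-j+1}$ passes at level $j$. Each of them solves three systems of size less than $n_j$. The sum of $n_j$ over all passes at all levels is at most
\begin{equation}\label{eq:total}
\sum_{j=1}^J(Mn^{1/J})^{J-j+1}n^{j/J}\le2n^{1+1/J}M^J .
\end{equation}
Write $\lambda_n=\ln\ln(16nH)\ge1$. Then $\ln M=O(\lambda_n)$, and the choice of $J$ gives
\[
n^{1/J}M^J\le\exp\Big(O\big(\sqrt{\lambda_n\ln n}+\lambda_n\big)\Big).
\]
For $n\le2N$ the right-hand side of \eqref{eq:total} is therefore at most $N\Gamma^{O(1)}$. An iteration tries $O(\log 2N)$ windows and solves one further system, for $u_{V^k}$, of size at most $N$. This proves the bound on the linear systems.

It remains to count the other operations. A pass reads the predecessor lists of $V$, which determine $\Psi_V$. The coefficients of $T'$ differ from those of $T$ only on $V$ and its predecessors. We store the changed values in one search tree per level, so that any coefficient can be retrieved with $O(J\log 2N)$ operations.

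In Step~2 the set $V$ contains $\{T0>0\}$. The list $\{T'0>0\}$ is therefore found by inspecting $V$ and its predecessors, which are fewer than $n_j$ states. In the outer iteration we also inspect the given list, which has at most $N$ entries. Step~1 at level $j$ reads at most $\lceil n_j\rceil$ entries of its list. By induction, a set returned from level $j$ has at most $(j+1)\lceil n_j\rceil$ elements, and its volume is found without reading any predecessor list. Hence a pass at level $j$ needs $n_j\log^{O(1)}(2N)$ further operations, including Step~1 of its inner call. The claim follows from \eqref{eq:total}.
\end{proof}

\section{Linear equations and running time}\label{sec:linear}
We now solve the linear systems approximately. The following is \citet[Theorem~2]{AJSS19}, whose subroutine for diagonally dominant systems is supplied in nearly linear time by \cite{CKK18}.

\begin{thm}\label{thm:solver}
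Let $R$ be a non-negative square matrix with spectral radius less than one, at most $m$ rows and at most $m$ non-zero entries. Let $K$ be a given bound on the row and column sums of $(I-R)^{-1}$. Given a vector $f$ and $\xi\in(0,1)$, one can compute $x$ with $\|f-(I-R)x\|_2\le\xi\|f\|_2$ in expected time $m\log^{O(1)}(2mK/\xi)$.
\end{thm}

The cited algorithm is randomized and may fail. Since the residual can be checked, we repeat it until it succeeds. For $R=\Psi_V$ or $R=\Psi_V^\top$ with $V\subseteq C$, we can take $m=\vol(V)$ and $K=mH$. Then
\begin{equation}\label{eq:solvererror}
\|x-(I-R)^{-1}f\|\le m^2H\xi\,\|f\| .
\end{equation}

\begin{proposition}\label{prop:time}
Assume (S), let $T$ be the initial problem and let $\eps\in(0,1)$. With an expected number of $N\Gamma^{O(1)}\log^{O(1)}(2/\eps)$ operations one can find an admissible set $V$ and a function $\tilde u\ge0$, vanishing outside $V$, such that
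\[
\|Ge_V\|\le\eps\|T0\|,\qquad\|\tilde u-u_V\|\le\eps\|T0\| .
\]
\end{proposition}

\begin{proof}
(1) \emph{Approximations suffice.} Let $T$ and $V$ denote the current problem and set at any level. Suppose that for some $\eta>0$ we have $\tilde u\ge0$ and $\tilde c$ with
\begin{equation}\label{eq:approx}
u_V-\eta\id_V\le\tilde u\le u_V,\qquad c\le\tilde c\le2c .
\end{equation}
Such a $\tilde u$ is obtained from an approximation of $u_V$ with error at most $\eta/2$ by subtracting $\eta/2$ and taking the positive part. In place of \eqref{eq:residual} we use
\[
T'w=\big(T(\tilde u+w)-\tilde u-\eta\id_V-\theta\tilde c\big)^+ .
\]
This is a problem whose coefficients differ from those of $T$ only on $V$ and its predecessors. By \eqref{eq:lip} it satisfies \eqref{eq:sandwich} with
\[
f=\theta c,\qquad\bar f=2\theta c+\eta(\id_V+\Psi\id_V).
\]
Note that $G(\id_V+\Psi\id_V)\le2\,G1$. Inside the look-ahead we take $\eta=\theta\delta$. With $s=T0+\delta$, Proposition~\ref{prop:fee}(c) gives
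\[
G\bar f\le2\theta L\,Gs+2\theta\,G\delta\le4\theta L\,Gs ,
\]
which is \eqref{eq:cheap}. So Lemma~\ref{lem:LA} and the counts in Section~\ref{sec:proof} remain valid.

In the outer iteration we omit the term $\theta\tilde c$ and take $\eta=\eps\|T0\|/(8H)$. Then $\|G\bar f\|\le\eps\|T0\|/4$. After $k=\lceil\log_2(2H/\eps)\rceil$ iterations, \eqref{eq:halve} gives $D_k\le\eps\|T0\|$. We return $V^k$ and the corresponding $\tilde u$. As $\log(2H)\le\Gamma^{O(1)}$, it remains to obtain \eqref{eq:approx} at expected cost $\vol(V)\Gamma^{O(1)}\log^{O(1)}(2/\eps)$.

(2) \emph{The fee.} On $V$ we have $\delta\le s\le\varphi\le2H^2\delta$. Further $\pi\ge d/\varphi$, and the entries of $d/\varphi$ differ by a factor of at most $2NH^2$. By \eqref{eq:solvererror}, a value $\xi=(2NH)^{-O(1)}$ therefore solves each of the two systems in \eqref{eq:fee} with entrywise relative error at most $1/100$. Since $G_V^\top$ is non-negative, it does not amplify entrywise relative errors in $d/\varphi$. So we find $c$ within a factor $1.1$, and multiplication by $1.1$ gives $\tilde c$.

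(3) \emph{Evaluation when $a\equiv\infty$.} By Lemma~\ref{lem:comparison}, $u_V\le G(T0)\le U$, where $U=H^2\delta$ inside the look-ahead and $U=H\|T0\|$ in the outer iteration. In both cases $U$ is known and $U/\eta\le(2NH)^{O(1)}/\eps$. As $V$ is admissible, $b=(I-\Psi_V)u_V$ on $V$. Since $1+\Psi_V1\le G_V1\le H$, this gives $|b|\le HU$ on $V$. By \eqref{eq:solvererror}, one call of the solver with $\xi=\eps(2NH)^{-O(1)}$ yields $u_V$ with error at most $\eta/2$. Residual problems inherit $a\equiv\infty$, so the proposition is proved in this case.

(4) \emph{Evaluation for general $a$.} Put $\bar a=\min\{a,U\}$ on $V$. Since $0<u_V\le U$ there, we have $u_V=\min\{\bar a,b+\Psi_Vu_V\}$ on $V$. Hence $\psi=\bar a-u_V$ satisfies
\[
\psi=(\bar a-\Psi_V\bar a-b+\Psi_V\psi)^+,\qquad0\le\psi\le U .
\]
This is a problem without upper bound, on the state space $V$ with matrix $\Psi_V$, and its value at the zero function is at most $\psi\le U$. If that value is zero, then $\psi=0$ by uniqueness. Otherwise the problem satisfies (S) with volume at most $\vol(V)$ and the same $H$. We apply the case already proved with accuracy $\eta/(4U)$. By \eqref{eq:error} this gives $\psi$, and so $u_V$, with error at most $\eta/2$ at the required cost.
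\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Apply Proposition~\ref{prop:time} with $\eps/2$ and take $B=S\setminus V$. The claim follows from \eqref{eq:hB}, \eqref{eq:error} and $T0\le v-g$.
\end{proof}

\section{An example and two applications}\label{sec:examples}
The iteration of \cite{CIL21} with window $\kappa$ replaces $B$ by
\[
B^{*\kappa}=\{z\in B:g(z)\ge\Psi^lh_B(z)\text{ for }l=1,\dots,\kappa\}.
\]
The following example shows that no choice of windows gives it a guarantee like Theorem~\ref{thm:main}.

\begin{example}\label{ex:window}
Let $m\ge2$, $p=1/m$ and $S=\{\dagger,0,1,\dots,m\}$. From $z\ge1$ the chain moves to $z-1$ with probability $1-p$ and to $\dagger$ with probability $p$. The states $0$ and $\dagger$ are absorbing with $\alpha=0$, and $\alpha=1$ elsewhere. Let $g(0)=1+p$ and $g=1$ elsewhere. Then
\[
v(z)=1+p(1-p)^z\quad(0\le z\le m),\qquad C=\{1,\dots,m\},\qquad N=2m-1,
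\]
and we may take $H=m$.

For $l\ge2$ we have $\Psi^l1\le1-p$, and so $\Psi^lh_B\le(1-p)(1+p)<g$ for every $B$. Thus $B^{*\kappa}=B^{*1}$ for all $\kappa$, including $\kappa=\infty$. If $B=S\setminus\{1,\dots,k\}$ with $k<m$, the only state of $B$ with $\Psi h_B>g$ is $k+1$. Starting from $S$, each iteration therefore deletes exactly one state.

On $C$ we have $v-g\ge p/4\ge\|v-g\|/4$. So a set $B$ with $\|v-h_B\|<\|v-g\|/4$ must omit all of $C$. To reach this accuracy, the iteration solves systems with $1,2,\dots,m-1$ unknowns, of total size of order $N^2$. By Theorem~\ref{thm:main}, the nested iteration needs total size $N^{1+o(1)}$. Any algorithm that lists the complement of such a set $B$ needs order $N$ operations.
\end{example}

Next we consider zero-sum stopping games. Let $\sup\alpha<1$ and let $\hat g\ge g$ be bounded. A second player may also stop the chain, and pays the discounted amount $\hat g$ if he stops strictly first. The value of this game is the unique bounded solution of $v=\min\{\hat g,\max\{g,\Psi v\}\}$; see \citet[Section VI.6]{Nev75} for such games.

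\begin{corollary}\label{cor:games}
In this game, suppose that $C=\{v>g\}$ has finite volume $N\ge1$, and put $H=1/(1-\sup\alpha)$. Assume the access of (A3), where the given list is $\{r>0\}\cap\{\hat g>g\}$ and $\hat g(z)-g(z)$ is also available at unit cost. Then for $\eps\in(0,1)$ one can compute $v-g$ with error at most $\eps\|v-g\|$, using an expected number of $N\Gamma^{O(1)}\log^{O(1)}(2/\eps)$ operations.
\end{corollary}

\begin{proof}
The function $u^*=v-g$ is a fixed point of the problem with $a=\hat g-g$ and $b=r$, so (S) holds. Apply Proposition~\ref{prop:time} with $\eps/2$, and use \eqref{eq:error} and $T0\le u^*$.
\end{proof}

Finally, since (S) does not restrict the row sums of $\Psi$, we may apply it to a transposed transition matrix. Consider a finite directed graph with out-degrees $\deg\ge1$, given by out-neighbour lists with unit-cost degree queries. Let $P$ be the matrix of its simple random walk and let $\beta\in(0,1)$. The PageRank vector of $\sigma$ is
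\[
\operatorname{pr}(\sigma)=\beta\big(I-(1-\beta)P^\top\big)^{-1}\sigma .
\]
Following \cite{ACL06}, an \emph{$\eps$-approximate PageRank vector} for $\sigma$ is a non-negative vector of the form $\operatorname{pr}(\sigma-\rho)$ with $0\le\rho\le\eps\deg$.

\begin{corollary}\label{cor:pagerank}
Let $\sigma$ be the unit vector of a vertex and let $\eps\in(0,1)$. An $\eps$-approximate PageRank vector for $\sigma$, whose support has total out-degree at most $2/\eps$, can be computed with an expected number of $\eps^{-1}\Gamma^{O(1)}$ operations. Here $\Gamma$ is evaluated at $N=4/\eps$ and $H=2/(\beta\eps)$. The bound is $\eps^{-1-o(1)}$ as $\eps\to0$ if $\log(1/\beta)\le\eps^{-o(1)}$.
\end{corollary}

\begin{proof}
Take $\Psi=(1-\beta)P^\top$, $a\equiv\infty$ and $b=\sigma-\frac\eps2\deg$. The predecessors with respect to $\Psi$ are the out-neighbours, so $d\le2\deg$. If $T0=0$, the zero vector is a valid output. Otherwise the iterates of $T$ starting from $0$ increase and are bounded by $A^{-1}\sigma$. They converge to a fixed point $u^*$ with non-empty support $C$. The column sums of $\Psi$ are less than one, so
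\[
0\le\sum_{z\in C}Au^*(z)=\sum_{z\in C}b(z)\le1-\frac\eps2\sum_{z\in C}\deg(z).
\]
Hence $C$ has total out-degree at most $2/\eps$, and $\vol(C)\le4/\eps$. All entries of $G$ are at most $1/\beta$, so $G1\le2/(\beta\eps)$. Thus (S) holds, and $\|T0\|\le1$.

Apply Proposition~\ref{prop:time} with accuracy $\eps^2/16$. The defect $e_V$ is supported in $C$, because $Tu_V\le u^*$. Therefore $e_V\le Ge_V\le\eps/4$. Moreover $\|\tilde u-u_V\|_1\le\eps/8$, and so $\|A(\tilde u-u_V)\|\le\eps/4$.

Put $\rho=\sigma-A\tilde u$, so that $\beta\tilde u=\operatorname{pr}(\sigma-\rho)$. The function $\sigma-Au_V$ equals $\frac\eps2\deg$ on $V$ and is at most $\frac\eps2\deg+e_V$ elsewhere. Hence $\rho\le\eps\deg$ everywhere and $\rho\ge0$ on $V$. Outside $V$ we have $\rho=\sigma+\Psi\tilde u\ge0$. So $\beta\tilde u$ is the required vector. The factor $\log^{O(1)}(2/\eps)$ is absorbed in $\Gamma^{O(1)}$.
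\end{proof}

\appendix
\section{Some Lemmata}
\begin{lemma}\label{lem:comparison}
Let $T$ be a problem and $V\subseteq C$.
\begin{enumerate}[(a)]
\item Let $w,w'\in\W$, where $w$ vanishes outside $V$. If $w\le Tw$ and $Tw'\le w'$ on $V$, then $w\le w'$.
\item There is exactly one $u_V\in\W$ that vanishes outside $V$ and satisfies $u_V=Tu_V$ on $V$. Moreover, $u_V\le Tu_V$ and $u_V\le G_V(T0)$ on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi=(w-w')^+$ vanishes outside $V$, and $w\le w'+\psi$. By \eqref{eq:lip},
\[
w-w'\le T(w'+\psi)-Tw'\le\Psi\psi\qquad\text{on }V .
\]
Since $\Psi\psi\ge0$, it follows that $A\psi\le0$ on $V$. By \eqref{eq:max}, $\psi=0$.

(b) Let $w_0=0$ and $w_{t+1}=\id_VTw_t$. By \eqref{eq:lip}, this sequence increases and satisfies $w_{t+1}\le T0+\Psi_Vw_t$ on $V$. Hence it is bounded by $G_V(T0)$, and by continuity its limit is a solution. Uniqueness follows from (a). Outside $V$ we have $u_V=0\le Tu_V$.
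\end{proof}

\begin{lemma}\label{lem:defect}
Let $T$ be a problem and let $w\le w'$ in $\W$. Then
\[
G(Tw'-w')+(w'-w)\le G(Tw-w).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $Tw'-w'+A(w'-w)\le Tw-w$. Apply $G$ and use $GA(w'-w)=w'-w$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmadinejad et~al.(2019)]{AJSS19}
A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford.
\newblock Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications.
\newblock In \emph{Proceedings of SODA}, 2019. arXiv:1810.02348.

\bibitem[Andersen et~al.(2006)]{ACL06}
R.~Andersen, F.~Chung, and K.~Lang.
\newblock Local graph partitioning using PageRank vectors.
\newblock In \emph{Proceedings of FOCS}, 2006.

\bibitem[Bou-Rabee et~al.(2026)]{BPS26}
A.~Bou-Rabee, Y.~Peres, and E.~Sava-Huss.
\newblock Divisible sandpiles via random walks in random scenery.
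\newblock arXiv:2604.13968, 2026.

\bibitem[Chandrasekaran(1970)]{Cha70}
R.~Chandrasekaran.
\newblock A special case of the complementary pivot problem.
\newblock \emph{Opsearch}, 7:263--268, 1970.

\bibitem[Chen et~al.(2021)]{CPW21}
L.~Chen, R.~Peng, and D.~Wang.
\newblock $\ell_2$-norm flow diffusion in near-linear time.
\newblock In \emph{Proceedings of FOCS}, 2021. arXiv:2105.14629.

\bibitem[Christensen et~al.(2021)]{CIL21}
S.~Christensen, A.~Irle, and J.~P. Lemburg.
\newblock Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems.
\newblock arXiv:2111.13443, 2021.

\bibitem[Cohen et~al.(2018)]{CKK18}
M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford.
\newblock Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations.
\newblock In \emph{Proceedings of FOCS}, 2018.

\bibitem[Cui et~al.(2026)]{CWY26}
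G.~Cui, Z.~Wei, and M.~Yang.
\newblock Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance.
\newblock arXiv:2609.12076, 2026.

\bibitem[Howard(1960)]{How60}
R.~A. Howard.
\newblock \emph{Dynamic Programming and Markov Processes}.
\newblock MIT Press, 1960.

\bibitem[Irle(2006)]{Irl06}
A.~Irle.
\newblock A forward algorithm for solving optimal stopping problems.
\newblock \emph{Journal of Applied Probability}, 43(1):102--113, 2006.

\bibitem[Kolodko and Schoenmakers(2006)]{KS06}
A.~Kolodko and J.~Schoenmakers.
\newblock Iterative construction of the optimal Bermudan stopping time.
\newblock \emph{Finance and Stochastics}, 10(1):27--49, 2006.

\bibitem[Le(2026)]{Le26}
N.-T. Le.
\newblock A forward algorithm for a class of Markov zero-sum stopping games.
\newblock arXiv:2602.01944, 2026.

\bibitem[Li et~al.(2026)]{LXYZ26}
R.-H. Li, Q.~Xu, Y.~Yang, and J.~Zhou.
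\newblock Nearly optimal personalized PageRank computation.
\newblock arXiv:2610.06959, 2026.

\bibitem[Miclo and Villeneuve(2021)]{MV21}
L.~Miclo and S.~Villeneuve.
\newblock On the forward algorithm for stopping problems on continuous-time Markov chains.
\newblock \emph{Journal of Applied Probability}, 58(4):1043--1063, 2021.

\bibitem[Neveu(1975)]{Nev75}
J.~Neveu.
\newblock \emph{Discrete-Parameter Martingales}.
\newblock North-Holland, 1975.

\bibitem[Papadopoulos and Hinterm\"uller(2026)]{PH26}
I.~P.~A. Papadopoulos and M.~Hinterm\"uller.
\newblock Mesh-dependent iteration count growth in primal-dual active set strategies.
\newblock arXiv:2607.26622, 2026.

\bibitem[Reisinger and Witte(2012)]{RW12}
C.~Reisinger and J.~H. Witte.
\newblock On the use of policy iteration as an easy way of pricing American options.
\newblock \emph{SIAM Journal on Financial Mathematics}, 3, 2012. arXiv:1012.4976.

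\bibitem[Sonin(1999)]{Son99}
I.~Sonin.
\newblock The elimination algorithm for the problem of optimal stopping.
\newblock \emph{Mathematical Methods of Operations Research}, 49(1):111--123, 1999.

\bibitem[Vladu(2025)]{Vla25}
A.~Vladu.
\newblock Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices.
\newblock arXiv:2504.20619, 2025.

\bibitem[Zhou(2026)]{Zho26}
B.~Zhou.
\newblock Accelerated local algorithms for personalized and regularized PageRank.
\newblock arXiv:2609.14918, 2026.

\end{thebibliography}
\end{document}
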